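# Synthetic Design with Nonnegative Weights: Sharp Bounds and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of treated units and synthetic-control weights from a panel of $N$ units and $T$ pre-treatment periods. Doudchenko et al. (2021) evaluate their design objectives in closed form when $T=1$, weights may be negative, and the treated set is given. We allow any $T$, require nonnegative weights, and optimize over treated sets of a prescribed size $K$. Let $\lambda$ be the ridge penalty and $d\le T$ the effective dimension of the panel. For $K=N/2$ and $d<N-2$, a deterministic polynomial-time algorithm attains a two-way global objective of at most $4\lambda/(N-d-2)$ on every panel. For every spectrum, some panel admits no design below $4\lambda/(N-d)$. For $N\ge 2K+2$, the optimum is bounded over all panels exactly when $T<2K$. The one-way and per-unit optima are unbounded as soon as $T\ge2$. Finally, for $K=N/2$ and $T\le\rho N$ with $1/2<\rho<1$, the algorithm's asymptotic approximation ratio $1/(1-\rho)$ is optimal unless P = NP.

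## 1 Introduction

When the units of an experiment are states or markets, there are few of them, and precision depends heavily on which ones are treated. Synthetic control (Abadie et al., 2010) reweights units to make the two arms comparable. Doudchenko et al. (2021) and Abadie and Zhao (2021) proposed choosing the treated units and the weights jointly. The resulting programs usually carry two constraints. Weights are nonnegative, which rules out extrapolation, and the number of treated units is limited by the budget.

Theorem 1 of Doudchenko et al. (2021) describes three such programs after two simplifications: there is one pre-treatment period, and nonnegativity is dropped. It expresses each objective as a function of the treated set. The same paper shows that exact minimization is NP-hard. This leaves open how small the objectives of the actual programs can be made, and how closely an efficient algorithm can approach them.

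We address both questions without assumptions on the data. For the two-way global problem with equal arms, we determine the worst-case optimum for every spectrum of the panel, up to two units of sample size. For unequal arms, we determine exactly how many periods can always be balanced. The upper bounds come with a polynomial-time algorithm, and we prove a matching hardness result.

The closest subsequent work we know of is Lu et al. (2022). They remove the constraint on the number of treated units and reduce the two-way problem to maximizing a quadratic form over sign vectors. We use their passage from sign vectors to weights. Our results differ in three ways. First, we keep the number of treated units fixed. Second, their global guarantee assumes a factor model with a unique balancing experiment, whereas our bounds hold for every panel. Third, we prove matching lower bounds. Other guarantees for covariate balance concern different estimators: least squares, whose implicit weights may be negative (Bhat et al., 2020), and Horvitz–Thompson, whose weights are fixed (Harshaw et al., 2024). Hayakawa et al. (2022) give spectral bounds for convex weights that approximate one fixed measure.

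Our main tool builds on Ball and Prodromou (2009). They show that a positive semidefinite form on a subspace reaches its trace somewhere on the corresponding section of the cube. The idea of moving through the successive spans of the eigenvectors is theirs. We carry an entire edge through these spans, together with a sign change, and this lets us control the size of the treated group. Counting the fractional coordinates on a face is familiar from Beck and Fiala (1981). The equal-arms result can also be viewed as a quantitative version of Radon's theorem with parts of equal size (see Soberón, 2015).

Section 2 states the problems and Section 3 rewrites the two-way problem. Section 4 gives the main theorem, Section 5 discusses computation, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Setting

The researcher observes outcomes $Y_{it}$ for $N\ge3$ units and $T\ge1$ periods. Put $a_i=T^{-1/2}(Y_{i1},\dots,Y_{iT})^\top$ and fix a penalty $\lambda>0$. A design consists of a treated set $I$ of size $K$, with complement $\bar I$, and a choice of weights. The *two-way global* problem is

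$$
\mathrm{OPT}_K=\min_{|I|=K,\;w\ge0}\ \Big\|\sum_{i\in I}w_ia_i-\sum_{i\in\bar I}w_ia_i\Big\|^2+\lambda\sum_{i=1}^Nw_i^2
\quad\text{s.t.}\quad\sum_{i\in I}w_i=\sum_{i\in\bar I}w_i=1 .
$$

The arms play symmetric roles, so we take $1\le K\le N/2$. The *one-way global* problem also requires $w_i=1/K$ on $I$. The *per-unit* problem gives each $i\in I$ its own probability vector $w^i$ on $\bar I$ and minimizes

$$
\frac1K\sum_{i\in I}\Big(\big\|a_i-\sum_{j\in\bar I}w^i_ja_j\big\|^2+\lambda\|w^i\|^2\Big).
$$

These are the three mixed-integer programs of Doudchenko et al. (2021). The penalty term alone gives

$$
\mathrm{OPT}_K\ \ge\ B_K:=\lambda\Big(\frac1K+\frac1{N-K}\Big).
$$

For a set $A$ of units, let $\bar a_A$ be its mean and $S_A=\sum_{i\in A}(a_i-\bar a_A)(a_i-\bar a_A)^\top$ its scatter matrix. We omit the subscript when $A$ contains all units. The *spectrum* of the panel is the sequence $s_1\ge s_2\ge\cdots$ of eigenvalues of $S$, padded with zeros. Its *effective dimension* is

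$$
d=\sum_j\frac{s_j}{\lambda+s_j}\ \le\ \min\{T,N-1\}.
$$

## 3 Contrast formulation

A *contrast* is a vector $u\in\mathbb R^N$ whose entries sum to zero. Write $p(u)$ and $q(u)$ for its numbers of positive and negative entries. Call a nonzero contrast *admissible* if

$$
p(u)\le K,\qquad q(u)\le N-K .
$$

An admissible contrast defines a design. Choose a set $I$ of size $K$ that contains all positive entries and no negative entry, and put $w_i=2|u_i|/\|u\|_1$. Every two-way design arises in this way. With $G_{ij}=(a_i-\bar a)^\top(a_j-\bar a)$, we obtain

$$
\mathrm{OPT}_K=\min_{u\text{ admissible}}J(u),\qquad J(u)=\frac{4\,u^\top(G+\lambda\,\mathrm{Id})u}{\|u\|_1^2}. \tag{1}
$$

The matrix $G$ annihilates $\mathbf 1$ and has eigenvalues $s_1,\dots,s_{N-1}$ on the space of contrasts. Let $M$ be the inverse of $G+\lambda\,\mathrm{Id}$ on that space, extended by $M\mathbf 1=0$.

Take $x\in[-1,1]^N$ with $u=Mx\ne0$. Then $u^\top(G+\lambda\,\mathrm{Id})u=x^\top Mx$ and $\|u\|_1\ge x^\top u=x^\top Mx$. Hence

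$$
J(Mx)\le\frac4{x^\top Mx}. \tag{2}
$$

This is the duality used by Lu et al. (2022). A random sign vector has $\mathbb E\,x^\top Mx=\operatorname{tr}M=(N-1-d)/\lambda$, so good contrasts are easy to find when $K$ is free. The difficulty is to find one that is admissible for a given $K$.

## 4 Design

We first record the extension of the closed forms of Doudchenko et al. (2021) to any number of periods. It is a standard ridge calculation, and $T=1$, $\lambda=\sigma^2$ recovers their theorem.

**Proposition 1.** *Fix $I$, allow negative weights, and put $\Delta=\bar a_I-\bar a_{\bar I}$. The minima over the weights are*

$$
\begin{aligned}
J_{\text{2-way}}(I)&=B_K+\lambda\,\Delta^\top(\lambda\,\mathrm{Id}+S_I+S_{\bar I})^{-1}\Delta,\\
J_{\text{1-way}}(I)&=B_K+\lambda\,\Delta^\top(\lambda\,\mathrm{Id}+S_{\bar I})^{-1}\Delta,\\
J_{\text{per-unit}}(I)&=\frac{\lambda}{N-K}+\lambda\operatorname{tr}\big[(\lambda\,\mathrm{Id}+S_{\bar I})^{-1}(\Delta\Delta^\top+S_I/K)\big].
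\end{aligned}
$$

With nonnegative weights these expressions are only lower bounds. Our main result restores nonnegativity and also optimizes over the treated set.

**Theorem 1.** *Let $1\le K\le N/2$ and $L=\min\{2K,N-2\}$. All weights are required to be nonnegative.*

*(a) For every panel,*
$$
\mathrm{OPT}_K\le4\Big(\sum_{j=1}^{L}\frac1{\lambda+s_j}\Big)^{-1}.
$$
*In particular, $\mathrm{OPT}_K\le4\lambda/(L-d)$ whenever $d<L$.*

*(b) For every panel with $D:=\min\{T+1,\ 3d+3/2\}<K$,*
$$
\mathrm{OPT}_K\le\frac{B_K}{1-D/K}.
$$

*(c) Every sequence $s_1\ge\dots\ge s_{N-1}\ge0$ with at most $T$ nonzero terms is the spectrum of an $N\times T$ panel for which*
$$
\mathrm{OPT}_K\ge\frac{4\lambda}{N-d}.
$$

*(d) Let $h=\lfloor T/2\rfloor$. If $T<2K$, the supremum over all $N\times T$ panels satisfies*
$$
\sup_Y\mathrm{OPT}_K\ge\lambda\Big(\frac1{K-h}+\frac1{N-K-h}\Big).
$$
*If $T\ge2K$, the supremum is infinite. For the one-way and per-unit problems, the corresponding suprema are infinite whenever $T\ge2$.*

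*For rational data, a deterministic algorithm finds designs within a factor $1+\varepsilon$ of the bounds in (a) and (b), in time polynomial in the input size and $\log(1/\varepsilon)$.*

For equal arms and any spectrum with $d<N-2$, parts (a) and (c) give

$$
\frac{4\lambda}{N-d}\ \le\ \sup_{Y\text{ with that spectrum}}\mathrm{OPT}_{N/2}\ \le\ \frac{4\lambda}{N-d-2}.
$$

An ideal experiment on $N$ units has objective $4\lambda/N$. In the worst case, then, balancing the pre-treatment outcomes costs between $d$ and $d+2$ units. No condition on outliers, leverage or overlap is needed.

For $N\ge2K+2$, parts (a) and (d) show that the worst case is finite exactly when $T<2K$. For even $T<2K$ it lies between $\lambda/(K-T/2)$ and $2\lambda/(K-T/2)$. Part (b) removes the factor of two when $d$ is small relative to $K$.

Part (d) also separates the three programs. The two-way problem can give a treated outlier a very small weight and use it to correct an imbalance. The other two problems must give each treated unit its full share, and two periods can then force an arbitrarily poor fit.

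## 5 Practice

**Computing a design.** The algorithm uses an eigendecomposition followed by a sequence of searches along the boundaries of polygons. It needs no integer-programming solver. Comparison with $B_K$ gives its approximation ratio. For example, with $N=50$, $K=25$ and seven periods, the ratio is at most $50/41$ on every dataset.

**The penalty factor.** Doudchenko et al. (2021) set $\lambda$ to the average within-unit variance. Removing the direction that is constant over time then shows that $\sum_{j\ge2}s_j\le N\lambda$. For $K=N/2$, Cauchy–Schwarz bounds the sum in Theorem 1(a) below by $(N-3)^2/((2N-3)\lambda)$. With this penalty, the approximation ratio is at most $2+O(1/N)$ however long the panel is.

**Computational complexity.** For an arbitrary penalty and $T<N-2$, Theorem 1(a) gives the ratio $N/(N-T-2)$ for equal arms. The next result shows that this ratio is asymptotically optimal for long panels.

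**Theorem 2.** *Fix a rational $\rho\in(1/2,1)$ and $\varepsilon>0$. On instances with $K=N/2$ and $T\le\rho N$, the two-way global problem can be approximated within $1/(1-\rho)+\varepsilon$ in polynomial time. Approximating it within $1/(1-\rho)-\varepsilon$ is NP-hard, even when $\lambda=1$ and the outcomes are integers of absolute value at most $N^3$.*

In particular, without a restriction on $T$, no constant ratio is achievable unless P = NP.

## 6 Conclusion

The two-way synthetic design problem has guarantees that hold for every panel, with nonnegative weights and a fixed number of treated units. For equal arms they are sharp for each spectrum, up to two units of sample size.

Two gaps remain. For unequal arms we locate the threshold $T=2K$ exactly, but in general we determine the worst-case value only up to a constant factor. The best approximation ratio for $\rho\le1/2$ is also undetermined. All our results concern the design objective. Translating them into post-treatment error requires a model linking the two periods.

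## A Supplementary materials

### A.1 Proof of Proposition 1

Write $w_i=1/K+v_i$ on $I$ and $w_i=1/(N-K)-v_i$ on $\bar I$, where $v$ sums to zero within each arm. Let the $i$th column of $Z$ be $a_i$ minus the mean of its arm. The two-way objective equals

$$
B_K+\|\Delta+Zv\|^2+\lambda\|v\|^2 .
$$

Its unconstrained minimizer is $v=-Z^\top(\lambda\,\mathrm{Id}+ZZ^\top)^{-1}\Delta$, which already sums to zero within each arm. The minimum is $B_K+\lambda\Delta^\top(\lambda\,\mathrm{Id}+ZZ^\top)^{-1}\Delta$, and $ZZ^\top=S_I+S_{\bar I}$.

For the one-way problem, delete the treated columns of $Z$. For the per-unit problem, also drop the term $\lambda/K$, replace $\Delta$ by $a_i-\bar a_{\bar I}$, and average over $i\in I$. ∎

### A.2 Edges of cube sections

Let $A$ be a symmetric $n\times n$ matrix with orthogonal eigenvectors $e_1,\dots,e_n$ and eigenvalues $\alpha_1\ge\dots\ge\alpha_n$. Define

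$$
E_j=\operatorname{span}(e_1,\dots,e_j),\qquad P_j=E_j\cap[-1,1]^n,
$$
$$
\Psi_j(x)=x^\top Ax-\alpha_j\|x\|^2-\sum_{i=2}^j(\alpha_i-\alpha_j).
$$

The polytope $P_j$ is centrally symmetric and has dimension $j$. The function $\Psi_j$ is even, and it is convex on $E_j$. Call an edge of $P_j$ *good* if $\Psi_j\ge0$ on all of it. We regard $P_1$ as its own single edge.

**Lemma 1.** *Let $1\le m\le n$, and let $\chi$ label the vertices of $P_m$ by $\pm1$. Suppose either that $\chi(-v)=-\chi(v)$ for all $v$, or that $e_1=\mathbf 1$ and $\chi(\mathbf 1)\ne\chi(-\mathbf 1)$. Then $P_m$ has a good edge whose endpoints have different labels. Given the eigendecomposition, such an edge can be found with polynomially many arithmetic operations and evaluations of $\chi$.*

**Proof.** *Faces.* The smallest face of $P_j$ containing a point $x$ is obtained by fixing the coordinates with $|x_i|=1$. Its dimension is that of

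$$
\{y\in E_j:\ y_i=0\text{ whenever }|x_i|=1\}.
$$

This dimension increases by at most one when $P_j$ is replaced by $P_{j+1}$. The same description shows that

$$
\text{every point on an edge of }P_j\text{ has at least }j-1\text{ coordinates equal to }\pm1. \tag{3}
$$

Therefore, on every edge of $P_j$,

$$
\Psi_{j+1}(x)-\Psi_j(x)=(\alpha_j-\alpha_{j+1})\big(\|x\|^2-(j-1)\big)\ge0. \tag{4}
$$

*Moving vertices.* A vertex $v$ of $P_j$ is either a vertex of $P_{j+1}$ or an interior point of an edge of $P_{j+1}$. In the first case put $\pi_j(v)=v$. In the second case, convexity gives an endpoint $\pi_j(v)$ of that edge such that

$$
\Psi_{j+1}\ge\Psi_{j+1}(v)\quad\text{on }[v,\pi_j(v)]. \tag{5}
$$

Make this choice by a fixed rule when the first nonzero coordinate of $v$ is positive, and set $\pi_j(-v)=-\pi_j(v)$. This is consistent with (5) because $\Psi_{j+1}$ is even.

*Moving edges.* We claim that if $[v,v']$ is a good edge of $P_j$, then $\pi_j(v)$ and $\pi_j(v')$ are joined by a path of good edges of $P_{j+1}$. The path, which may be trivial, lies in one face of dimension at most two.

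Let $F$ be the smallest face of $P_{j+1}$ containing the midpoint of $[v,v']$. Then $F\cap E_j=[v,v']$ and $\dim F\in\{1,2\}$. If $\dim F=1$, then $F=[v,v']$, and the claim follows from (4).

If $\dim F=2$, then $[v,v']$ is a chord through the interior of the polygon $F$. The set

$$
C=\{x\in F:\Psi_{j+1}(x)<0\}
$$

is convex, and by (4) it misses the chord. It therefore lies strictly on one side of the chord. The boundary arc on the other side joins $v$ to $v'$ and avoids $C$. The segments $[v,\pi_j(v)]$ and $[v',\pi_j(v')]$ also lie in $\partial F$, and they avoid $C$ by (5).

Thus the vertices $\pi_j(v)$ and $\pi_j(v')$ of $F$ lie in the same connected component of $\partial F\setminus C$. That component contains a boundary arc between them. The arc consists of whole edges, all of them good. This proves the claim.

*Following the labels.* Give a vertex $v$ of $P_j$ the label $\chi(\pi_{m-1}\circ\dots\circ\pi_j(v))$. Each map $\pi_j$ then preserves labels.

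The edge $P_1$ is good because $\Psi_1=0$ on $E_1$. Its endpoints have different labels. Under the first hypothesis, this holds because all the maps are odd. Under the second, it holds because $\pm\mathbf 1$ are vertices of the cube and are fixed by every $\pi_j$.

Given a good edge of $P_j$ with different labels, the claim supplies a path of good edges of $P_{j+1}$ whose ends have different labels. Some edge of the path has different labels. Keep that edge and continue until $j=m$.

Each step examines one polygon with at most $2n$ edges. Testing whether an edge is good means minimizing a quadratic in one variable. Computing a label takes fewer than $n$ applications of the maps $\pi_j$, each requiring a linear solve and a derivative, and one evaluation of $\chi$. The total work is polynomial. ∎

### A.3 Proof of Theorem 1

**Part (a).** Keep any $n=L+2$ units and give the others weight zero. Let $s'_1\ge\dots\ge s'_{n-1}$ be the spectrum of this subpanel. Its quadratic form on contrasts is the restriction of $G$ to the contrasts supported on these units. Hence $s'_j\le s_j$ by the Courant–Fischer theorem.

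Let $M$ be the matrix of Section 3 for the subpanel. Its eigenvalues are $0$ and the numbers $1/(\lambda+s'_j)$. Let $U_+$ be the set of $x\in\mathbb R^n$ for which $u=Mx$ satisfies

$$
p(u)>n/2,\qquad\text{or}\qquad p(u)=q(u)=n/2\ \text{ and }\ u_1>0 .
$$

Put $U_-=-U_+$. These sets are open and disjoint. Label the vertices of the cube by $+1$ on $U_+$, by $-1$ on $U_-$, and by $x_1$ elsewhere. This labeling is odd.

Apply Lemma 1 with $A=M$ and $m=n$. Since $\alpha_n=0$, every point of the resulting edge satisfies

$$
x^\top Mx\ \ge\ \sum_{i=2}^n\alpha_i\ =\ \sum_{j=1}^{n-2}\frac1{\lambda+s'_j}\ \ge\ \sum_{j=1}^{L}\frac1{\lambda+s_j}\ >0. \tag{6}
$$

The edge is connected and its endpoints have different labels. It therefore contains a point $x\notin U_+\cup U_-$. The contrast $u=Mx$ is nonzero by (6), and

$$
p(u)\le n/2,\qquad q(u)\le n/2,\qquad p(u)+q(u)\le n-1 .
$$

Replacing $x$ by $-x$ if necessary, we may assume $p(u)\le(n-1)/2$. Since $n\le2K+2$, this gives $p(u)\le K$. Also $q(u)\le N/2\le N-K$. So $u$, extended by zeros, is admissible, and (2) and (6) give the first bound. The second follows from

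$$
\sum_{j\le L}\frac{\lambda}{\lambda+s_j}=L-\sum_{j\le L}\frac{s_j}{\lambda+s_j}\ge L-d .
$$

**Part (b).** Fix an integer $r\ge0$ with $r+1<K$. Take $A=-G$, $e_1=\mathbf 1$ and $m=N-r$. The eigenvalues $\alpha_2,\dots,\alpha_m$ are $-s_{N-1},\dots,-s_{r+1}$. Since $\|x\|^2-(m-1)\le r+1$, every point on a good edge of $P_m$ satisfies

$$
x^\top Gx\le H_r:=\sum_{j>r}s_j+(r+1)s_{r+1}. \tag{7}
$$

Let $X$ be the union of the edges of $P_m$, and let $\Pi$ be the orthogonal projection onto contrasts. By (3), each point of $X$ has at least $N-r-1$ coordinates equal to $\pm1$, and $N-r-1>N-K\ge K$. Define

$$
U_+=\{x\in X:p(\Pi x)>K\}\cup\{\mathbf 1\},\qquad U_-=\{x\in X:q(\Pi x)>N-K\}\cup\{-\mathbf 1\}.
$$

These sets are disjoint. They are also open in $X$. Indeed, a point of $X$ close to $\mathbf 1$ but different from it has more than $K$ coordinates equal to $1$, and these exceed its mean. The same argument applies near $-\mathbf 1$.

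Label the vertices in $U_+$ by $+1$ and all others by $-1$. Lemma 1 and connectedness give a point $x\in X\setminus(U_+\cup U_-)$ satisfying (7). Put

$$
z=(x+\mathbf 1)/2\in[0,1]^N,\qquad u=\Pi z=\Pi x/2 .
$$

The mean of $z$ lies strictly between $0$ and $1$. Hence $u_i>0$ when $z_i=1$, and $u_i<0$ when $z_i=0$. In particular $u\ne0$, and $u$ is admissible.

Let $I$ be a corresponding treated set, and put $\theta=K/N\le1/2$ and $\delta=\mathbf 1_I-z$. The vector $\delta$ vanishes wherever $z_i\in\{0,1\}$, so it has at most $r+1$ nonzero entries. Moreover:

- For $i\in I$, we have $\delta_i\in[0,1]$ and $(\Pi\delta)_i=1-\theta-u_i\le1-\theta$.
- For $i\notin I$, we have $\delta_i\in[-1,0]$ and $(\Pi\delta)_i=-\theta-u_i\ge-\theta$.

Consequently $\|\Pi\delta\|^2=\sum_i\delta_i(\Pi\delta)_i\le(r+1)(1-\theta)$.

Now use $\|u\|_1=2\,\mathbf 1_I^\top u$ and the inequality $a^2/b\ge2a-b$ for $b>0$:

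$$
\begin{aligned}
\frac{\lambda}{J(u)}&\ge2\,\mathbf 1_I^\top u-\|u\|^2-\frac{u^\top Gu}{\lambda}\\
&=\|\Pi\mathbf 1_I\|^2-\|\Pi\delta\|^2-\frac{x^\top Gx}{4\lambda}\\
&\ge(1-\theta)\Big(K-(r+1)-\frac{H_r}{2\lambda}\Big).
\end{aligned}
$$

The last line uses $\|\Pi\mathbf 1_I\|^2=K(1-\theta)$ and $1-\theta\ge1/2$.

It remains to choose $r$ so that $r+1+H_r/(2\lambda)\le D$. This also ensures $r+1<K$. If $D=T+1$, take $r=T$, for which $H_r=0$. Otherwise let $r$ be the number of eigenvalues greater than $\lambda$. Then

$$
r+1+\frac{H_r}{2\lambda}\le\frac32(r+1)+\sum_{j>r}\frac{s_j}{2\lambda}
\le\frac32+3\sum_{j\le r}\frac{s_j}{\lambda+s_j}+\sum_{j>r}\frac{s_j}{\lambda+s_j}\le3d+\frac32 .
$$

In both cases $J(u)\le\lambda/((1-\theta)(K-D))=B_K/(1-D/K)$.

**Running time.** On the edge returned by Lemma 1, the sign pattern of $u$ is constant between consecutive zeros of those coordinates that do not vanish identically. The complement of $U_+\cup U_-$ is closed. So the required point can be found among the two endpoints and at most $N$ further points.

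For rational data, we can compute in polynomial time a matrix $\tilde A$ with rational eigenvalues, a rational orthogonal eigenbasis, and $\|\tilde A-A\|\le\eta$. To do so, take an approximate eigendecomposition and apply Gram–Schmidt without normalization. In part (b), do this on the space of contrasts with nonpositive eigenvalues, keeping $e_1=\mathbf 1$ and $\alpha_1=0$, and try every $r<K-1$.

Run Lemma 1 exactly on $\tilde A$, computing labels and contrasts from the exact data. Every vertex solves a rational linear system of polynomial size, so all bit lengths are polynomial. Admissibility is unaffected. By Weyl's inequality, $\Psi_m$ changes by at most $3N\eta$ on the cube. The lower bounds on $1/J(u)$ in (a) and (b) are at least $2^{-\operatorname{poly}(\text{input size})}$. For (b), this uses that $d=N-1-\lambda\operatorname{tr}M$, with $M$ taken for the full panel, is rational of polynomial size. Hence it suffices to take $\log(1/\eta)$ polynomial in the input size and $\log(1/\varepsilon)$.

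**Part (c).** Choose orthonormal contrasts $f_1,\dots,f_{N-1}$ such that $f_1,\dots,f_j$ span the contrasts supported on the first $j+1$ units. Let $\Pi_j$ be the orthogonal projection onto this span. Take column $t$ of $Y$ to be $\sqrt{Ts_t}\,f_{N-t}$ for $t\le\min\{T,N-1\}$, and zero otherwise. This panel has the prescribed spectrum.

Put $\mu_j=1/(\lambda+s_{N-j})$ for $j<N$, and $\mu_N=0$. The sequence $\mu_j$ is nonincreasing, and $M=\sum_{j<N}(\mu_j-\mu_{j+1})\Pi_j$. For $x\in[-1,1]^N$ we have $x^\top\Pi_jx\le j+1$. Therefore

$$
x^\top Mx\le\sum_{j<N}(\mu_j-\mu_{j+1})(j+1)=\mu_1+\operatorname{tr}M\le\frac{N-d}{\lambda}.
$$

For any nonzero contrast $u$, take $x=\operatorname{sign}(u)$. Cauchy–Schwarz gives

$$
\|u\|_1^2=(x^\top u)^2\le(x^\top Mx)\;u^\top(G+\lambda\,\mathrm{Id})u .
$$

Thus $J(u)\ge4\lambda/(N-d)$.

**Part (d).** We use points on the moment curve (Gale, 1963) with rapidly growing parameters, as in Bukh et al. (2017). Let $Y_{it}=R\,b^{it}$ with $R>0$ and $b>1$. Let $W$ be the compact set of admissible contrasts with $\|u\|_1=2$, and put

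$$
W_b=\Big\{u\in W:\ \sum_iu_ib^{it}=0\ \text{ for }t=1,\dots,T\Big\}.
$$

By compactness,

$$
\liminf_{R\to\infty}\mathrm{OPT}_K\ge\lambda\min_{u\in W_b}\|u\|^2, \tag{8}
$$

where the minimum over the empty set is infinite.

*Claim.* Suppose that $u^b\in W_b$ have a common sign pattern and converge to $u^\infty$ along a sequence $b\to\infty$. Then at least $h$ positive entries and at least $h$ negative entries of $u^b$ tend to zero.

To prove this, let $j$ be the last index with $u^\infty_j\ne0$. Suppose that $(u^b_i)_{i\ge j}$, with zeros omitted, has only $c\le T-1$ sign changes. Let the new signs begin at indices $k_1,\dots,k_c>j$, and put

$$
\phi(y)=y\prod_{l=1}^c\big(1-y/b^{\,k_l-1/2}\big).
$$

This polynomial has degree at most $T$ and no constant term, so $\sum_iu^b_i\phi(b^i)=0$. All nonzero terms with $i\ge j$ have the same sign. For $i\le j$, we have $0<\phi(b^i)\le b^i$ and $\phi(b^i)/b^i\to1$. Hence

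$$
|u^b_j|\,b^j(1-o(1))\le\sum_{i<j}|u^b_i|\,b^i\le2b^{j-1},
$$

which contradicts $u^\infty_j\ne0$. There are therefore at least $T$ sign changes. So at least $h$ entries of each sign occur after index $j$, and all of them tend to zero. This proves the claim.

If some $W_b$ is empty, (8) makes the supremum infinite. Otherwise choose minimizers $u^b$ in (8) and pass to a subsequence as in the claim. The limit satisfies $p(u^\infty)\le K-h$ and $q(u^\infty)\le N-K-h$. Its positive and negative parts each have mass one. This is impossible if $h\ge K$, that is, if $T\ge2K$. If $h<K$, Cauchy–Schwarz gives

$$
\|u^\infty\|^2\ge\frac1{K-h}+\frac1{N-K-h},
$$

and (8) gives the stated bound.

Finally, let $T\ge2$. The contrast of a one-way design has all its positive entries equal to $1/K$, so none of them can tend to zero. By the claim, there is a $b$ for which no one-way contrast belongs to $W_b$. The set of one-way contrasts is compact, so their squared imbalance is at least a positive constant times $R^2$. Averaging the weights of a per-unit design gives a one-way design, and by convexity this does not increase the squared imbalance. Both optima therefore diverge as $R\to\infty$. ∎

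### A.4 Hardness

We prove Theorem 2. The algorithmic statement follows from Theorem 1(a) and $\mathrm{OPT}_{N/2}\ge4\lambda/N$. Instances with bounded $N$ are solved by enumerating the treated sets and solving a convex quadratic program for each.

For hardness, we reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). An instance has $3k$ elements and $n$ triples, and asks whether $k$ of the triples cover all elements. Put

$$
N=2(n+k)^2,\qquad K=N/2,\qquad T=\lfloor\rho N\rfloor,\qquad\lambda=1 .
$$

We may assume that $n+k$ is large, and $o(1)$ refers to this limit. The units form four groups:

- a group $A_+$ of $K-k$ units, including unit 1;
- a group $A_-$ of $Q=T-K-2k+1$ units;
- one unit for each triple;
- a group $A_0$ of the remaining $F=N-T+3k-1-n$ units.

Both $Q$ and $F$ are positive because $1/2<\rho<1$. Consider the linear forms

$$
u_i-u_1\ \ (i\in A_+\setminus\{1\}),\qquad u_i+u_1\ \ (i\in A_-),\qquad\sum_{\text{triples }C\ni e}u_C-u_1\ \ (e\text{ an element}).
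$$

There are $(K-k-1)+Q+3k=T$ of them. Call them $\ell_1,\dots,\ell_T$, and let column $t$ of $Y$ be $N^3$ times the coefficient vector of $\ell_t$. For a contrast with $\|u\|_1=2$,

$$
J(u)=\frac{N^6}{T}\sum_t\ell_t(u)^2+\|u\|^2 .
$$

**A cover exists.** Set $u_i=1/K$ on $A_+$ and on the $k$ covering triples, and zero on the other triples. Set $u_i=-1/K$ on $A_-$ and $u_i=-(K-Q)/(KF)$ on $A_0$. This is a contrast with $\|u\|_1=2$. It is admissible, since $p(u)=K$ and $q(u)=Q+F=K+k-n\le K$. All the forms vanish on it. Since $K-Q=(1+o(1))F$,

$$
\mathrm{OPT}_K\le\frac{K+Q+(K-Q)^2/F}{K^2}=\frac{4+o(1)}N .
$$

**No cover exists.** Let $u$ be admissible with $\|u\|_1=2$, and put $\eta=\max_t|\ell_t(u)|$. If $\eta\ge N^{-2}$, then $J(u)\ge N$. So suppose $\eta<N^{-2}$. Because $K=N/2$, the contrast $-u$ is also admissible, and we may assume $u_1\ge0$.

Suppose that $u_1>\eta$. Then all entries on $A_+$ are positive, and every element belongs to a triple with a positive entry. These triples cover all elements, so there are at least $k+1$ of them. This gives $p(u)\ge K+1$, a contradiction.

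Hence $u_1\le\eta$, and $|u_i|\le2\eta$ on $A_+\cup A_-$. The other $n+F$ units carry $\ell_1$ mass at least $2-2/N$. By Cauchy–Schwarz,

$$
J(u)\ge\frac{(2-2/N)^2}{n+F}=\frac{4+o(1)}{(1-\rho)N}.
$$

The ratio between the bounds in the two cases tends to $1/(1-\rho)$. An approximation within $1/(1-\rho)-\varepsilon$ would therefore decide Exact Cover by 3-Sets. ∎
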